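# Eroding a Precedent: The Persistence of Permissions under Routine Citation in PriCL

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether a permission derived from a case law database survives if future courts overrule nothing, assess nothing anew, and only cite existing assessments. We study this question for the supporting-set notion of permissibility in the framework PriCL of Backes, Bendun, Hoffmann and Marnau. Such routine decisions can destroy a permission. With $n$ assessments, $\binom{n}{\lfloor n/2\rfloor}$ decisions suffice whenever any number does, and this bound is attained for every odd $n\ge5$. For propositional logic over a given finite vocabulary, deciding survival is coNEXPTIME-complete, whereas permissibility is $\Sigma_2^p$-complete. The problem is in $\Sigma_3^p$ if the binding relation between courts is acyclic. For one self-binding court with unconditional assessments and no case-specific circumstances, we classify all finite constraint languages, and hence all fixed $\mathcal{ALC}$ ontologies. Survival of a negated formula is in P, coNP-complete or coNEXPTIME-complete, depending only on the size of minimal contradictions.

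## 1 Introduction

A company that consults case law before building a data processing system relies on the answer for years. The framework PriCL [3] computes such answers. It calls a formula *permitted* if a case that supports it by earlier judicial assessments can be added to the database without conflict. The formula is *deducible* if, in addition, its negation is not permitted.

No answer is safe against a court that overrules a precedent or makes a new assessment. One might hope that it is safe against courts that do neither. However, a decision that merely combines old assessments becomes a precedent too, and later arguments have to agree with the combination. This leads to a question that, to our knowledge, has not been asked:

*If the cases returned by PriCL's own permissibility algorithm are decided and added to the database, which of today's permissions remain?*

We call these permissions *persistent*. Throughout, permissibility means the existence of a conflict-free supporting set, and nothing is overruled. Remark 1 relates this to the general proof trees of [3].

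**Our contribution.**

- We determine how long it can take to lose a permission. With $n$ assessments, a permission that can be destroyed can be destroyed by $\binom{n}{\lfloor n/2\rfloor}$ routine decisions. For every odd $n\geq 5$, a Horn database of polynomial size needs exactly this many (Theorem 1).
- We show that persistence is coNEXPTIME-complete for propositional logic over a given finite vocabulary, even if assessments are conjunctions of literals and equivalences between atoms (Theorem 2). It is in $\Sigma_3^p$ if the binding relation is acyclic (Theorem 3). Testing any fixed number of cases for joint consistency, instead of two, does not remove the hardness (Theorem 4).
- We prove a trichotomy for *flat* databases, which have one self-binding court, no prerequisites and no case-specific circumstances. Fix a finite constraint language, and let queries be negated formulas. If minimal contradictions have at most three constraints, every permission persists and the problem is in P. If their maximum size is finite and larger, it is coNP-complete. Otherwise it is coNEXPTIME-complete (Theorem 5). This covers every fixed TBox of $\mathcal{ALC}$, the logic recommended in [3].

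**Related work.** The closest work is [3], whose reasoning tasks concern a fixed database. It shows that finding a propositional supporting set is $\Sigma_2^p$-complete. The idea that following a precedent can change the law appears in Horty's factor-based model [8], and path dependence of logically connected decisions is studied by List [11]. Odekerken, Bex and Prakken [13] ask whether an outcome is stable when unknown facts of the case at hand are filled in. Dutz et al. [6] study a litigator who steers a learning lower court by obtaining new rulings from a higher one. In our setting the query and the assessments are fixed, and only citations accumulate.

Amgoud and Besnard [1] observed that symmetric binary attacks between arguments miss contradictions among three or more formulas. Conflicts in PriCL are binary as well, and our lower bounds exploit this. For comparison, inference from all maximal consistent subsets is $\Pi_2^p$-complete in propositional logic [7]. Its data complexity is in coNP for ontologies with tractable reasoning [4]. Persistence quantifies over *pairwise* consistent families of subsets, and we show that it is coNEXPTIME-complete even where satisfiability is graph connectivity.

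Our proofs use Sperner's theorem [14], a complete problem of Babai, Fortnow and Lund [2], and the theory of finite duality of Larose, Loten and Tardif [9]. The simulation of connectivity by constraints is due to Larose and Tesson [10], and the link between ontologies and constraints is from [5, 12].

## 2 Ingredients

We first go through a small example and identify what the definitions have to capture.

**The precedents.** Let $p,q,r,f$ state that it is legal to collect a record, to store it, to back it up abroad, and to analyze it, respectively. In four cases, a court has made the assessments
$$\phi_1=p,\qquad \phi_2=\bigl(p\Rightarrow (q\wedge f)\bigr),\qquad \phi_3=(q\Rightarrow r),\qquad \phi_4=\neg r .$$
The four are contradictory, but any three are satisfiable. PriCL compares two cases at a time, so it accepts this database.

**The permission.** The set $\{\phi_1,\phi_2\}$ supports $f$ and conflicts with none of the four cases. No satisfiable set of assessments entails $\neg f$. Hence $f$ is deducible.

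**Routine decisions.** Another party now asks whether it may store the record. The court cites $\phi_3$ and $\phi_4$ and answers no. This decision adds no assessment and conflicts with no earlier case.

**Horizontal stare decisis.** If the court is bound by its own decisions, the argument $\{\phi_1,\phi_2\}$ is now unavailable, since it contradicts the fifth case. Neither $f$ nor $\neg f$ is permitted any more, although that case did not mention $f$. PriCL leaves it to the modeler whether courts bind themselves, and we treat both options.

**Distinguishing.** Two cases with incompatible prerequisites never conflict. We therefore have to say which circumstances future cases can mention. We take this vocabulary to be finite and part of the input.

## 3 Defining Persistence

We recall the required parts of PriCL (Section 3.1), define how a database is continued (Section 3.2), and bound the length of continuations (Section 3.3). Full proofs of all theorems are in the appendix.

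### 3.1 Routine Cases

Up to Section 5, the logic is propositional. The vocabulary consists of a set $X$ of *circumstance atoms* and a set of *legal atoms*. As in the privacy cases of [3], the world knowledge $\mathsf{KB}$ and all case descriptions use only $X$.

We consider a consistent database $\mathsf{DB}$ without unwarranted nodes, in which every earlier case may be referenced. Each case $C$ has a court, prerequisites $\mathsf{pres}_C$ and facts $\mathsf{facts}_C$. Some leaves of its proof tree are *assessments* $\mathsf{pre}\to\mathsf{fact}$. For a set $A$ of assessments, $\mathsf{pre}(A)$ and $\mathsf{fact}(A)$ are the corresponding conjunctions.

The relation must-agree is given by a relation "is bound by" on courts. Following [3, Definition 8], a case $C$ *conflicts* with an earlier case $D$ if

1. the court of $C$ is bound by the court of $D$,
2. $\mathsf{KB}\wedge\mathsf{pres}_C\wedge\mathsf{pres}_D$ is satisfiable, and
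3. $\mathsf{KB}\wedge\mathsf{facts}_C\wedge\mathsf{facts}_D$ is unsatisfiable.

**Definition 1 (Routine Case).** A *routine case* $R=(d,c,A)$ consists of a description $d$, a court $c$ and a set $A$ of assessments of $\mathsf{DB}$. We put
$$\mathsf{pres}_R=\mathsf{KB}\wedge d,\qquad \mathsf{facts}_R=\mathsf{KB}\wedge d\wedge\mathsf{fact}(A),$$
and require that $\mathsf{pres}_R\models\mathsf{pre}(A)$ and that $\mathsf{facts}_R$ is satisfiable. The case *supports* $f$ if $\mathsf{facts}_R\models f$. It is *admissible* if it conflicts with no case of $\mathsf{DB}$.

Thus $R$ supports $f$ exactly if $A$ is a supporting set for $f$ [3, Definition 11]. Its prerequisites and facts are those of the case $C(A)$ built by Algorithm 1 of [3].

*Remark 1.* Definition 10 of [3] admits arbitrary assessment-free proof trees, and Theorem 2 there identifies this notion with supporting sets. The two differ when a reference cites a conclusion and drops the assessments behind it. In Section 2, start from the four precedents and let four further cases derive $\phi_i\vee\neg f$ from $\phi_i$. A last case citing these conclusions has facts equivalent to $\neg f$ and conflicts with nothing, yet $\neg f$ has no supporting set.

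We use supporting sets, as do the complexity proofs of [3], and make no claim about general proof trees. Conflicts are always those of Definition 8. The pseudocode for conflicts in the appendix of [3] instead compares decision formulas with those of higher courts.

### 3.2 Continuing a Database

**Definition 2 (Persistence).** A *continuation* is a finite sequence of admissible routine cases, none of which conflicts with an earlier one. Fix a description $d$ and a court $c$. A formula $f$ is *permitted after* a continuation if the continuation can be prolonged by a routine case $(d,c,A)$ that supports $f$. Otherwise the continuation *destroys* $f$. We call $f$ *persistent* if no continuation destroys it.

Permissibility in $\mathsf{DB}$ is permissibility after the empty continuation. Continuations only remove permissions. Hence a deducible formula stays deducible after every continuation if and only if it is persistent.

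Our lower bounds need only databases of a simple form.

**Definition 3 (Flat Database).** A database is *flat* if it has one court, which is bound by itself, $\mathsf{KB}=\top$, the only description is $\top$ (that is, $X=\emptyset$), and every case consists of one assessment $\top\to\phi_i$.

A flat database is thus a list $(\phi_i)_{i\in V}$ of formulas, any two of which are jointly satisfiable. We call $A\subseteq V$ satisfiable if $\bigwedge_{i\in A}\phi_i$ is. Then:

- routine cases are the satisfiable sets $A$;
- $A$ is admissible if $A\cup\{i\}$ is satisfiable for every $i\in V$;
- $A$ and $A'$ conflict if $A\cup A'$ is unsatisfiable.

In particular, the order of a continuation is irrelevant here. To obtain privacy cases, one can conjoin a fresh legal atom to every $\phi_i$ and use it as the decision formula. This affects none of our arguments.

### 3.3 How Long Erosion Takes

In Section 2 one decision was enough. In general, testing short continuations says little about persistence.

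**Theorem 1.**

1. *If a database has $n$ assessments and $f$ is not persistent, then a continuation of at most $\binom{n}{\lfloor n/2\rfloor}$ cases destroys $f$.*
2. *For every odd $n\ge5$ there are a flat database with $n$ assessments, each a Horn formula with $O(n^2)$ clauses, and a deducible atom $f$, such that the shortest continuation destroying $f$ has exactly $\binom{n}{\lfloor n/2\rfloor}$ cases.*

The second part uses a multi-factor test: an action is legal if a majority of $n$ factors is established, and the factors cannot all hold together. With 41 precedents, the permission can be destroyed, but it survives every sequence of $10^{11}$ routine decisions.

## 4 Reasoning Tasks

**Deciding persistence.** The input consists of the vocabulary, $\mathsf{KB}$, the database with its courts, and the query $(f,d,c)$.

**Theorem 2.** *For propositional logic, deciding persistence is coNEXPTIME-complete. Hardness holds for flat databases whose assessments are conjunctions of literals and of equivalences between two atoms, even if $f$ is a deducible atom.*

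*Proof sketch.* Membership follows from Theorem 1. For hardness, a routine case records one entry of an exponentially large table. Two cases conflict exactly if they record different values at the same address, so a continuation is a partially filled table. Each supporting set for $f$ records three entries that violate a condition on the table. Hence $f$ can be destroyed if and only if some table violates no condition. See Appendix A.3.

By the nondeterministic time hierarchy theorem, persistence is in neither NP nor coNP. It also has no polynomial-time translation into $\mathcal{ALC}$ satisfiability unless EXPTIME = NEXPTIME.

**Courts that do not bind themselves.** In this construction a permission can persist although each single argument for it can be blocked, because the blocking decisions exclude one another. This requires a cycle in the binding relation.

**Theorem 3.** *Suppose that "is bound by" is acyclic, so that in particular no court is bound by itself. Then $f$ is persistent if and only if a single routine case $(d,c,A)$ supporting $f$ can be appended to every continuation. For propositional logic, persistence is then in $\Sigma_3^p$.*

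**Stronger conflict tests.** One could try to keep horizontal stare decisis and compare more than two cases at once. For flat databases, define *$k$-wise persistence* by requiring that any $k$ or fewer cases have jointly satisfiable facts. The requirement covers the original cases, the continuation and the final case for $f$. For $k=2$ this is Definition 2.

**Theorem 4.** *For every fixed $k\ge2$, deciding $k$-wise persistence in flat propositional databases is coNEXPTIME-complete.*

## 5 Logic Selection

Theorem 2 shows that cheap entailment tests do not make persistence cheap. We now identify the property of the logic that governs its complexity in flat databases.

Let $\mathbb B$ be a finite relational structure with a finite signature. A *constraint* is an atom $R(x_1,\dots,x_r)$, where $R$ is a relation of $\mathbb B$. A *formula* is a finite set of constraints, read as a conjunction. It is satisfiable if some assignment of elements of $\mathbb B$ to its variables satisfies it.

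Let $\mathrm{Pers}(\mathbb B)$ be the persistence problem for flat databases of such formulas and queries $\neg\psi$, where $\psi$ is a formula. A satisfiable set of assessments supports $\neg\psi$ if adding $\psi$ makes it unsatisfiable.

**Definition 4 (Conflict Width).** The *conflict width* $h(\mathbb B)$ is the supremum of the sizes of the inclusion-minimal unsatisfiable sets of constraints, or $0$ if there are none.

**Theorem 5.** *Let $\mathbb B$ be a finite relational structure.*

1. *If $h(\mathbb B)\le3$, then every permitted query in a flat database is persistent, and $\mathrm{Pers}(\mathbb B)$ is in P.*
2. *If $4\le h(\mathbb B)<\infty$, then $\mathrm{Pers}(\mathbb B)$ is coNP-complete.*
3. *If $h(\mathbb B)=\infty$, then $\mathrm{Pers}(\mathbb B)$ is coNEXPTIME-complete.*

*Proof sketch.* If two cases together contain a contradiction of size three, one of them already conflicts with an original precedent. A contradiction of size four can be split evenly, which lets a continuation choose truth values. Bounded width leaves polynomially many minimal supporting sets. Unbounded width lets constraints simulate the equivalences of Theorem 2. See Appendix A.6.

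To apply this to description logic, fix a consistent $\mathcal{ALC}$ TBox $\mathcal T$ and a finite set $\Sigma$ of concept and role names. A $\Sigma$-ABox is a finite set of assertions $x:A$ and $(x,y):r$ with $A,r\in\Sigma$. There is a finite structure $\mathbb B$ such that a $\Sigma$-ABox is consistent with $\mathcal T$ if and only if it is satisfiable as a set of constraints over $\mathbb B$ [5, 12]. Persistence depends only on these satisfiability tests, so we obtain the following.

**Corollary 1.** *Consider flat databases with the fixed TBox $\mathcal T$ as world knowledge, $\Sigma$-ABoxes as assessments, and negated $\Sigma$-ABoxes as queries. Then the trichotomy of Theorem 5 holds, where $h$ is the supremum of the sizes of the minimal $\Sigma$-ABoxes inconsistent with $\mathcal T$.*

All three cases occur. In the following table, $\Sigma$ consists of the names in the TBox.

| TBox | $h$ | Persistence |
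|---|---|---|
| $A\sqcap\exists r.B\sqsubseteq\bot$ | 3 | in P |
| $A_1\sqcap A_2\sqcap A_3\sqcap A_4\sqsubseteq\bot$ | 4 | coNP-complete |
| $\mathsf{Personal}\sqsubseteq\forall\mathsf{copiedTo}.\mathsf{Personal}$, $\ \mathsf{Personal}\sqcap\mathsf{Anonymous}\sqsubseteq\bot$ | $\infty$ | coNEXPTIME-complete |

The last TBox only says that copies of personal data are personal and that personal data are not anonymous.

## 6 Conclusion

We have shown that permissions based on supporting sets can be lost through citation alone. Losing one can take exponentially many decisions, and deciding whether it is safe is coNEXPTIME-complete in propositional logic. An acyclic binding relation brings the problem into the polynomial hierarchy. For flat databases over a finite constraint language, the conflict width determines the complexity.

We have not determined whether the bound in Theorem 3 is tight. Extending Theorem 5 to nontrivial case descriptions, and treating decisions with independent grounds (OR nodes), also remain open.

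## A Postponed Proofs

### A.1 Proof of Theorem 1

*Part 1.* Let $\mathcal M$ be the family of inclusion-minimal sets $A$ such that $(d,c,A)$ is an admissible routine case supporting $f$. Take a continuation that destroys $f$. For every $A\in\mathcal M$, keep one of its cases with which $(d,c,A)$ conflicts. The cases kept form a subsequence, and hence a continuation.

If $(d,c,A')$ is admissible and supports $f$, then $A'$ includes some $A\in\mathcal M$. It has the same prerequisites as $(d,c,A)$ and facts that are at least as strong. So it conflicts with the case kept for $A$, and the subsequence destroys $f$. Since $\mathcal M$ is an antichain, Sperner's theorem gives $|\mathcal M|\le\binom n{\lfloor n/2\rfloor}$.

*Part 2.* Let $n=2k+1$ with $k\ge2$, and let $V=\{1,\dots,n\}$. Let $\Gamma$ consist of the clause $\neg a_1\vee\dots\vee\neg a_n$, the atoms $t_{i,0}$ for $0\le i\le n$, and the clauses
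$$t_{i-1,j}\Rightarrow t_{i,j},\qquad t_{i-1,j-1}\wedge a_i\Rightarrow t_{i,j}\qquad(1\le i\le n,\ 1\le j\le k+1).$$
Put $\phi_i=a_i\wedge\Gamma$ and $f=t_{n,k+1}$.

The set $V$ is unsatisfiable. A nonempty $A\subsetneq V$ has a least model, in which $t_{i,j}$ holds exactly if $|A\cap\{1,\dots,i\}|\ge j$. Making all $t_{i,j}$ true gives another model. Hence $A\subsetneq V$ supports $f$ exactly if $|A|\ge k+1$, and it never supports $\neg f$. The admissible sets are those of size at most $n-2$. As $k+1\le n-2$, the atom $f$ is deducible.

The $k$-element sets form a continuation, because no two of them cover $V$. Every set of size at least $k+1$ covers $V$ together with one of them. So this continuation destroys $f$.

Conversely, take any continuation that destroys $f$, and any $K\subseteq V$ with $|K|=k$. The admissible supporting set $V\setminus K$ conflicts with some member $T$, so $T\supseteq K$. If $|T|>k$, then $T$ supports $f$ and can be appended once more, which is impossible. Hence $T=K$. The continuation therefore contains all $\binom nk$ sets of size $k$. ∎

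### A.2 Excluding Pairs of Assessments

The reductions have to prevent certain assessments from being cited together. The following lemma applies to propositional logic and to constraint languages. In both, a conjunction of formulas with disjoint variables is satisfiable if and only if each of them is.

**Lemma 1.** *Fix formulas $\gamma_1,\gamma_2,\gamma_3$ that are pairwise satisfiable but jointly unsatisfiable. Let $\Psi=(\psi_i)_{i\in V}$ be a flat database and $E$ a set of two-element subsets of $V$. Call $A\subseteq V$* coherent *if it includes no member of $E$.*

*Using only conjunction and copies of the $\gamma_j$, one can construct in polynomial time a flat database $\Phi$ with the following property. A query sharing no variable with the copies is permitted, respectively persistent, in $\Phi$ if and only if it is so in $\Psi$ when only coherent routine cases are allowed.*

*Proof.* For every $e=\{i,j\}\in E$, take a copy $\gamma_1^e,\gamma_2^e,\gamma_3^e$ on fresh variables. Conjoin $\gamma_1^e$ to $\psi_i$ and $\gamma_2^e$ to $\psi_j$. Add an assessment $g_e$ with formula $\gamma_3^e$. Call $\{i,j,g_e\}$ a *triple*.

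A set $A$ is satisfiable in $\Phi$ if and only if it includes no triple and $A\cap V$ is satisfiable in $\Psi$. In particular, $\Phi$ is a flat database. A satisfiable $A$ supports the query if and only if $A\cap V$ does so in $\Psi$.

It follows that $A$ is admissible in $\Phi$ if and only if it meets every triple at most once and $A\cap V$ is admissible in $\Psi$. So $A\mapsto A\cap V$ maps the admissible sets of $\Phi$ onto the coherent admissible sets of $\Psi$. Two admissible sets cannot cover a triple. Hence they conflict if and only if their images do. ∎

### A.3 Proof of Theorem 2

*Membership.* To refute persistence, guess at most $2^n$ routine cases, where $n$ is the number of assessments. This suffices by Theorem 1. Represent each description by its set of satisfying assignments to $X$. Using truth tables, check that the sequence is a continuation and that no routine case $(d,c,A)$ supporting $f$ prolongs it. This takes exponential time.

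*The source problem.* The following problem, oracle-3-satisfiability, is NEXPTIME-complete [2]. The input is a propositional formula $\chi(w,v_1,v_2,v_3,b_1,b_2,b_3)$. Here $w$ is a tuple of variables, each $v_r=(v_{r,1},\dots,v_{r,m})$ is an $m$-tuple, and each $b_r$ is a single variable. The question is whether some $F:\{0,1\}^m\to\{0,1\}$ makes
$$\chi\bigl(w,v_1,v_2,v_3,F(v_1),F(v_2),F(v_3)\bigr)$$
true for all $w,v_1,v_2,v_3$. By adding unused coordinates, we may assume $m\ge2$. Put
$$\beta=\neg\chi\ \vee\ \bigvee_{1\le r<s\le3}(v_r=v_s\wedge b_r\ne b_s).$$
Using auxiliary variables, compute a 3-CNF $\theta$ whose models project onto those of $\beta$. Note that $\theta$ is satisfiable.

The formula $\chi$ is a yes-instance if and only if the following holds.

> (∗) There are $F_1,F_2,F_3:\{0,1\}^m\to\{0,1\}$ such that every model $\alpha$ of $\theta$ has $\alpha(b_r)\ne F_r(\alpha(v_r))$ for some $r$.

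Indeed, (∗) says that $\beta$ is false whenever $b_r=F_r(v_r)$ for all $r$. The last three disjuncts of $\beta$ are false at all these assignments exactly if $F_1=F_2=F_3$. The first is then false at all of them exactly if this common function solves $\chi$.

*Formulas as graphs.* We write the equivalence $u\Leftrightarrow u'$ as an edge $\{u,u'\}$, where nodes are atoms, $\top$ or $\bot$. An edge to a constant is a literal. A set of edges is satisfiable if and only if it does not connect $\top$ to $\bot$. If it is satisfiable, it entails an atom exactly if it connects the atom to $\top$. It entails the negated atom exactly if it connects the atom to $\bot$.

*The database.* We form a list of $L$ *scopes*. Each is a set of variables together with some allowed assignments to them.

- Every clause of $\theta$ gives a scope consisting of its variables. The assignments satisfying the clause are allowed.
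- Every pair $(r,i)$ with $1\le r\le3$ and $1\le i\le m$ gives the scope $\{b_r,v_{r,i}\}$. All four assignments are allowed.

The nodes are $z_0,\dots,z_L$ and, for each $r$, the nodes of *register* $r$. These are $x_{r,0},\dots,x_{r,m}$ and $y_{r,i,a}$ for $1\le i\le m$ and $a\in\{0,1\}$. We set
$$z_0=x_{r,0}=\top,\qquad x_{r,m}=\bot,\qquad f=z_L .$$
Apart from these identifications, the nodes are distinct legal atoms.

There is one assessment for each scope and each of its allowed assignments. An assessment of the $\ell$-th scope contains the *chain edge* $\{z_{\ell-1},z_\ell\}$. The assessment of scope $(r,i)$ with $b_r=b$ and $v_{r,i}=a$ also contains the edge
$$\{x_{r,i-1+b},\ y_{r,i,a}\}.$$

Let $E$ consist of all pairs of assessments whose assignments disagree on a variable. A coherent set then has at most one assessment from each scope.

For $u\in\{0,1\}^m$ and $b\in\{0,1\}$, let $T_{r,u,b}$ contain, for every $i$, the assessment of scope $(r,i)$ with $b_r=b$ and $v_{r,i}=u_i$. A set *records* $(r,u,b)$ if it includes $T_{r,u,b}$. The set $T_{r,u,b}$ is coherent and records nothing else.

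**Claim.** *For coherent $A$ and $A'$, the union $A\cup A'$ is unsatisfiable if and only if, for some $r$ and $u$, one of them records $(r,u,0)$ and the other records $(r,u,1)$.*

The union $T_{r,u,0}\cup T_{r,u,1}$ contains the path
$$\top=x_{r,0},\ y_{r,1,u_1},\ x_{r,1},\ \dots,\ y_{r,m,u_m},\ x_{r,m}=\bot ,$$
which proves one direction. For the other, note that the chain and the three registers share only constants. So every simple path from $\top$ to $\bot$ has the displayed form. At each position $i$ it uses two assessments of scope $(r,i)$, one with $b_r=0$ and one with $b_r=1$. By coherence, one lies in $A$ and the other in $A'$. All assessments of $A$ agree on $b_r$, so the same set supplies the one with $b_r=0$ at every position. This proves the claim.

As $m\ge2$, a singleton records nothing. By the claim, the assessments form a flat database in which every coherent set is admissible.

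The chain meets the rest of the graph only at $\top$. Hence no set supports $\neg f$, and a coherent set supports $f$ if and only if it has an assessment from every scope. These supporting sets are exactly the sets $S_\alpha$ obtained by restricting a model $\alpha$ of $\theta$ to all scopes. The set $S_\alpha$ records exactly the three triples $(r,\alpha(v_r),\alpha(b_r))$.

Apply Lemma 1 with the edges $\{\top,p\},\{p,q\},\{q,\bot\}$ as $\gamma_1,\gamma_2,\gamma_3$. The resulting database $\Phi$ has the required form and is computed in polynomial time. Since $\theta$ is satisfiable, $f$ is deducible in $\Phi$.

*Correctness.* By Lemma 1, it remains to show that (∗) holds if and only if a continuation of coherent sets destroys $f$.

Suppose that (∗) holds. By the claim, the sets $T_{r,u,F_r(u)}$, for all $r$ and $u$, form a continuation. By (∗) and the claim, every $S_\alpha$ conflicts with one of them. So $f$ is destroyed.

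Conversely, take a continuation of coherent sets that destroys $f$. Put $F_r(u)=b$ if some member records $(r,u,b)$, and $F_r(u)=0$ if no value is recorded. By the claim, this is well defined. Every $S_\alpha$ conflicts with a member, which therefore records $(r,\alpha(v_r),1-\alpha(b_r))$ for some $r$. This is (∗).

Hence $f$ is persistent in $\Phi$ if and only if $\chi$ is a no-instance. ∎

### A.4 Proof of Theorem 3

Call an admissible routine case $Q=(d,c,A)$ supporting $f$ a *candidate*. A *blocker* of $Q$ is an admissible routine case with which $Q$ conflicts when placed after it. A candidate can be appended to every continuation if and only if it has no blocker. If there is such a candidate, $f$ is persistent.

Otherwise, choose a blocker for each of the finitely many candidates. By acyclicity, the courts can be ordered linearly so that each court precedes all courts that bind it. Sort the blockers by this order. No blocker is then bound by an earlier one, so they form a continuation. It destroys $f$, which proves the characterization.

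For the complexity bound, let $(d',c',T)$ be a blocker of $Q$. The requirements on $d'$ are the following.

- $d'\wedge\mathsf{KB}\wedge\neg\mathsf{pre}(T)$ is unsatisfiable, and $d'\wedge\mathsf{KB}\wedge\mathsf{fact}(T)$ is satisfiable.
- For every $D\in\mathsf{DB}$ whose court binds $c'$, either $d'\wedge\mathsf{KB}\wedge\mathsf{pres}_D$ is unsatisfiable or $d'\wedge\mathsf{KB}\wedge\mathsf{fact}(T)\wedge\mathsf{facts}_D$ is satisfiable.
- $d'\wedge\mathsf{pres}_Q$ is satisfiable, and $d'\wedge\mathsf{fact}(T)\wedge\mathsf{facts}_Q$ is unsatisfiable.

At most $|\mathsf{DB}|+2$ of these statements assert satisfiability. Choose a model for each of those that is true, and let $d''$ be the disjunction of their restrictions to $X$. The true satisfiability statements remain true for $d''$. The true unsatisfiability statements remain true because $d''\models d'$. So $(d'',c',T)$ is a blocker of polynomial size.

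Persistence thus says that there is a candidate such that no triple of polynomial size is a blocker of it. Being a candidate and being a blocker are decidable in polynomial time with an NP oracle. Hence persistence is in $\Sigma_3^p$. ∎

### A.5 Proof of Theorem 4

For membership, guess a family of sets of assessments and check all conditions exhaustively. As $k$ is fixed, this takes exponential time.

For hardness, let $k\ge3$. Start from the database $\Phi$ of Appendix A.3, with index set $V$, and modify it as follows.

- Replace the node $\bot$ by a fresh atom $o_0$.
- Add assessments $H=\{h_1,\dots,h_{k-2}\}$, where $h_j$ contains the edge $\{o_{j-1},o_j\}$. Here $o_{k-2}=\bot$, and the other $o_j$ are fresh atoms.
- For every $i\in V$, add two assessments $e_i,e_i'$ and put $I_i=H\cup\{i,e_i,e_i'\}$. Take a path from $\top$ to $\bot$ with $k+1$ edges and fresh inner nodes. Give one of its edges to each member of $I_i$.

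A set $A$ is now unsatisfiable if and only if it includes some $I_i$, or it includes $H$ and $A\cap V$ is unsatisfiable in $\Phi$. Either alternative needs at least $k+1$ assessments, so the new database passes the $k$-wise test. As before, a satisfiable set supports $f$ exactly if it contains all chain edges.

Call $A$ *good* if it meets every $I_i$ at most once and $A\cap V$ is admissible in $\Phi$. Singletons and admissible sets of $\Phi$ are good. Every set that can be appended is good, because it must be satisfiable together with any $k-1$ assessments.

Consider at most $k$ good sets. They cannot cover any $I_i$. A good set containing $h_j$ equals $\{h_j\}$, since every other assessment lies with $h_j$ in some $I_i$. Hence the union is unsatisfiable if and only if $k-2$ of the sets are $\{h_1\},\dots,\{h_{k-2}\}$ and the $V$-parts of the other two conflict in $\Phi$.

The sets $\{h_j\}$ are original cases and are always present. So a family of good sets can be appended if and only if their $V$-parts form a continuation of $\Phi$. Therefore $f$ is $k$-wise persistent if and only if it is persistent in $\Phi$. ∎

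### A.6 Proof of Theorem 5

Write $h=h(\mathbb B)$.

*Upper bounds.* In all cases one can guess a continuation and verify that it destroys the query in exponential time. So $\mathrm{Pers}(\mathbb B)$ is in coNEXPTIME.

Let $h<\infty$. Satisfiability is then decidable in polynomial time, by testing all sets of at most $h$ constraints. Every supporting set includes one with at most $h$ assessments, and subsets of admissible sets are admissible. So the family $\mathcal M$ of Appendix A.1 is computable in polynomial time, and permissibility is in P. As shown there, a query that is not persistent is destroyed by at most $|\mathcal M|$ cases, and it suffices to check that each member of $\mathcal M$ conflicts with one of them. So $\mathrm{Pers}(\mathbb B)$ is in coNP.

Let $h\le3$, and suppose that admissible sets $A$ and $A'$ conflict. Then $A\cup A'$ includes an unsatisfiable set of at most three assessments. One of $A,A'$ contains all but at most one of these, contradicting its admissibility. So admissible sets never conflict, and every permitted query is persistent. This proves Part 1.

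*Hardness in Part 2.* Fix a minimal unsatisfiable set $O$ with at least four constraints, and a constraint $\gamma\in O$. We reduce from unsatisfiability of 3-CNFs.

The assessments are partitioned into *blocks*. Every literal $\ell$ over the variables of the CNF has a block $T_\ell$ of two assessments. Every clause $K=\ell_1\vee\ell_2\vee\ell_3$ has a block $S_K=\{s_{K,1},s_{K,2},s_{K,3}\}$. Call the following four-element sets *forbidden*:
$$T_x\cup T_{\neg x}\quad\text{for each variable }x,\qquad (S_K\setminus\{s_{K,j}\})\cup T_{\ell_j}\quad\text{for each }K\text{ and }j .$$

The assessments receive constraints in two steps.

- For each forbidden set, take a copy of $O$ on fresh variables. Split it into four nonempty parts and give one to each member.
- For each clause $K$, take a copy $O_K$ of $O\setminus\{\gamma\}$ in which the variables of $\gamma$ are kept and all others are fresh. Split it into three nonempty parts and give one to each member of $S_K$.

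The query is $\neg\gamma$.

Copying one solution of $O\setminus\{\gamma\}$ satisfies all $O_K$ simultaneously. By minimality of $O$, a set of assessments is therefore unsatisfiable if and only if it includes a forbidden set. In particular, we have a flat database.

Apply Lemma 1, where $E$ consists of all pairs from different blocks and $\gamma_1,\gamma_2,\gamma_3$ partition a copy of $O$ into nonempty parts. The coherent sets are the subsets of blocks. They are admissible, since every forbidden set has two members in each of two blocks. As $O_K\cup\{\gamma\}$ is a copy of $O$, the coherent sets supporting $\neg\gamma$ are exactly the blocks $S_K$.

The coherent sets that conflict with $S_K$ are exactly the $T_\ell$ with $\ell$ in $K$. Two blocks $T_\ell,T_{\ell'}$ conflict exactly if the literals are complementary. So the query can be destroyed if and only if some set of literals without a complementary pair meets every clause, that is, if and only if the CNF is satisfiable.

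*Hardness in Part 3.* We replace edges by constraints, using the construction of [9, 10]. We include the argument in the form needed here.

For each node $u$ and elements $a,b$ of $\mathbb B$, introduce a variable $[u,a,b]$, with the identifications
$$[\top,a,b]=[\top,a,b'],\qquad[\bot,a,b]=[\bot,a',b]\qquad\text{for all }a,a',b,b'.$$
For an edge $e$, let $G(e)$ consist of all constraints
$$R\bigl([u_1,a_1,b_1],\dots,[u_r,a_r,b_r]\bigr)$$
such that $u_1,\dots,u_r\in e$ and both $(a_1,\dots,a_r)$ and $(b_1,\dots,b_r)$ belong to $R$. Its size depends only on $\mathbb B$. For a set $Y$ of edges, put $G(Y)=\bigcup_{e\in Y}G(e)$.

**Lemma 2.** *If $h=\infty$, then $G(Y)$ is unsatisfiable if and only if $Y$ connects $\top$ to $\bot$.*

*Proof.* Suppose that $Y$ does not connect them. Give $[u,a,b]$ the value $a$ if $u$ lies in the component of $\top$, and the value $b$ otherwise. This respects the identifications and satisfies $G(Y)$.

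For the converse we use [9, Lemma 2.4]: $\mathbb B$ has finite duality if and only if its minimal unsatisfiable sets have bounded diameter. Distances refer to the graph in which two variables are adjacent if they share a constraint. Finite duality means that there are finitely many unsatisfiable sets such that every unsatisfiable set contains a homomorphic image of one of them. This implies $h<\infty$. Since $h=\infty$, the diameters are unbounded.

Now suppose that $Y$ contains a path $\top=u_0,\dots,u_N=\bot$ and that $G(Y)$ has a solution $s$. Choose a minimal unsatisfiable set $O$ with constraints $\gamma,\delta$ such that all variables of $\delta$ have distance at least $N$ from those of $\gamma$. Let $g$ and $g'$ be assignments to the variables of $O$ that satisfy $O\setminus\{\delta\}$ and $O\setminus\{\gamma\}$, respectively. Let $t(x)$ be the minimum of $N$ and the distance of $x$ from the variables of $\gamma$. Put
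$$\pi(x)=[u_{t(x)},\,g(x),\,g'(x)].$$

We check that $\pi$ maps every constraint of $O$ to a constraint of $G(Y)$.

- A constraint other than $\gamma$ and $\delta$ is satisfied by both $g$ and $g'$. The values of $t$ on its variables differ by at most one, so its image lies in some $G(\{u_{j-1},u_j\})$.
- On the variables of $\gamma$ we have $\pi(x)=[\top,g(x),g(x)]$, and $g$ satisfies $\gamma$. So its image lies in $G(\{u_0,u_1\})$.
- On the variables of $\delta$ we have $\pi(x)=[\bot,g'(x),g'(x)]$, and $g'$ satisfies $\delta$. So its image lies in $G(\{u_{N-1},u_N\})$.

Hence $s\circ\pi$ satisfies $O$, a contradiction. ∎

Finally, take the database $\Phi$ of Appendix A.3. Replace each assessment, which is a set $Y$ of edges, by $G(Y)$. Replace the query $f$ by $\neg G(\{f,\bot\})$. By Lemma 2, the same sets of assessments are satisfiable as before. A satisfiable set supports the new query exactly if adding the edge $\{f,\bot\}$ connects $\top$ to $\bot$, that is, exactly if it supported $f$. This polynomial-time translation therefore preserves persistence, and $\mathrm{Pers}(\mathbb B)$ is coNEXPTIME-hard. ∎
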